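# A Short Hardness Proof for Taxing Subnetworks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider selfish routing in the Wardrop model when non-negative taxes may be placed only on a prescribed set of edges. Hoefer, Olbrich, and Skopalik showed that finding taxes of minimal equilibrium latency cost is NP-hard for two commodities and linear latency functions. We give a short, self-contained proof by reduction from SAT. It needs only one commodity, an acyclic network, and the latency functions 0, 1, 10, and $x$. It also shows that approximating the minimal cost within a factor below $79/75$ is NP-hard. For one commodity on parallel links with linear latency functions, we reprove their polynomial time solvability by listing $O(n^2)$ explicit tax vectors, one of which is optimal.

## 1 Introduction

Selfish users of a congested network ignore the delay they cause to others, and taxes are the classical remedy. In the Wardrop model, every infinitesimal user takes a path of minimal latency plus tax, while the operator wants to minimize the total latency. An operator who controls all edges can induce a socially optimal flow by marginal cost pricing [1]. Hoefer, Olbrich, and Skopalik [8] asked what happens when only some edges can be taxed. They showed that computing optimal taxes is NP-hard for two commodities and linear latency functions [8, Theorem 3]. A simpler proof of this theorem is our main purpose.

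The reduction in [8] starts from PARTITION. It tunes small networks so that each has two separated optimal tax values, and it uses a second commodity to test the sum of the taxes. Its demands and coefficients involve products of the input numbers, and its analysis requires the equilibrium cost as a function of the taxes.

Our proof in Sect. 3 needs none of this. We take Pigou's network of two routes [11], in which the congestible route should carry a tax of 5. Into this route we insert a network of constant latencies that encodes a formula. If the formula is satisfiable, the tax can be collected. Otherwise, any tax above 3 drives the users of this route onto edges of positive latency. Only one edge has a non-constant latency, and the whole calculation consists of completing a square. The proof also gives more than the original statement: hardness holds for one commodity, in the strong sense, and for approximation.

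For completeness, Sect. 4 gives an elementary proof of the second result of [8], that optimal taxes for parallel links with linear latency functions can be computed in polynomial time [8, Theorem 7]. The two sections are independent.

**Related Work** The idea closest to our reduction is due to Roch, Savard, and Marcotte [12], who prove that maximizing toll revenue in a network *without congestion* is strongly NP-hard. They put clause gadgets in series and join conflicting literals by toll-free edges, which limit the toll on an inconsistent path. We borrow this device. Joret [9] and Briest and Khanna [3] use it for inapproximability of the revenue problem. What we add is an arrangement in which three edges of latency 1 bound the entire tax on an inconsistent path, and the embedding into Pigou's network, which turns a loss of tax into a gain in latency. No result of these papers is used.

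For taxing subnetworks, Jelinek, Klaas, and Schäfer [7] prove NP-hardness for one commodity and linear latency functions when users differ in their sensitivity to taxes. Our users are homogeneous, as in [8], and we are not aware of an earlier single-commodity hardness proof for this case. Harks et al. [6] study parallel links and give algorithms for general networks. For linear latency functions, imposing no taxes is already a $4/3$-approximation, by the bound of Roughgarden and Tardos [13].

Bonifaci, Salek, and Schäfer [2] treat parallel links with linear latency functions and arbitrary upper bounds on the taxes. They characterize the inducible flows and solve several convex programs. Sect. 4 starts from a special case of their characterization and replaces the convex programs by a formula. This formula is related to the classical second-best toll for two routes (see Verhoef, Nijkamp, and Rietveld [14]) and to the demand-independent tolls of Colini-Baldeschi, Klimm, and Scarsini [4] for fully taxable networks.

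## 2 Preliminaries

An *instance* consists of a directed graph $G=(V,E)$, a partition of $E$ into *taxable* edges $T$ and *non-taxable* edges $N$, and commodities, each with a source, a sink, and a positive demand. Every edge has a *linear* latency function $\ell_e(x)=a_ex+b_e$ with rational $a_e,b_e\ge 0$. As in [8], constant functions are allowed.

A *flow* $f$ distributes each demand over the paths from its source to its sink. We write $f_e$ for the total flow on edge $e$, and call a path or an edge *used* if it carries positive flow. The *latency cost* of $f$ is
$$C(f)=\sum_{e\in E}f_e\,\ell_e(f_e).$$
*Taxes* are numbers $\tau_e\ge0$ with $\tau_e=0$ for $e\in N$. The *cost* of a path $P$ is $\sum_{e\in P}(\ell_e(f_e)+\tau_e)$, and its tax is $\tau(P)=\sum_{e\in P}\tau_e$.

**Definition 1** *A flow is an* equilibrium *for $\tau$ if every used path is a cheapest path of its commodity.*

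Equilibria exist for all taxes [1]. We use the notion of optimality from [8].

**Definition 2** *Let $C(\tau)$ be the least latency cost of an equilibrium for $\tau$, and let $\mathrm{OPT}=\inf_\tau C(\tau)$. Taxes $\tau$ are* optimal *if $C(\tau)=\mathrm{OPT}$.*

## 3 NP-Hardness for Single-Commodity Networks

We reduce from SAT, which is NP-complete [5]. Let $\varphi$ be a formula with variables $z_1,\dots,z_p$ and non-empty clauses $K_1,\dots,K_q$.

A *stage* for a set of literals consists of an entry vertex, an exit vertex, and, for each literal, a two-edge path from entry to exit whose middle vertex is labeled with that literal. Put stages for $\{z_1,\neg z_1\},\dots,\{z_p,\neg z_p\}$ in series from a vertex $u$ to a vertex $v$. Add an edge $(v,w)$, and put stages for $K_1,\dots,K_q$ in series from $w$ to a vertex $t$. The edges so far are the *chain edges*. They have latency 0, and they are the only taxable edges.

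Now add a vertex $s$ and the following non-taxable edges (see Fig. 1):

- an edge $(s,t)$ with latency 10 and an edge $(s,u)$ with latency $x$;
- *side edges* with latency 1, namely $(u,v)$, $(w,t)$, and a *cross edge* from every labeled vertex of a variable stage to every vertex of a clause stage that has the opposite label.

A demand of 10 is routed from $s$ to $t$. The network is acyclic and can be built in polynomial time.

```
          +------- 1 -------+      +------ 1 ------+
          |                 |      |               |
 s -- x --u=== variables ===v======w=== clauses ===t
 |                 |                       |       |
 |                 +---------- 1 ----------+       |
 +------------------------ 10 ---------------------+
```

**Fig. 1.** The network for $\varphi$, with one cross edge shown. All edges point to the right. Double lines stand for the chain edges.

A *chain path* is a $u$–$t$ path of chain edges. It selects a truth assignment and one literal of each clause. We call it *consistent* if it does not contain both ends of a cross edge. This means that its assignment makes all selected literals true. Hence a consistent chain path exists if and only if $\varphi$ is satisfiable.

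If a flow $f$ sends $y$ units over $(s,u)$, and $\sigma$ is the sum of the flows on the side edges, then
$$C(f)=10(10-y)+y^2+\sigma=75+(y-5)^2+\sigma. \tag{1}$$

**Lemma 1** *If $\varphi$ is satisfiable, then some taxes have an equilibrium of latency cost 75.*

*Proof.* Let $P$ be a consistent chain path. Put a tax of 5 on $(v,w)$ and on every chain edge outside $P$, and no other taxes. Then $P$ costs 5.

Every $u$–$t$ path contains $(v,w)$ or a cross edge. In the second case it also contains a chain edge entering the tail of the cross edge and a chain edge leaving its head. One of these two vertices is not on $P$, so one of these two edges is taxed. Thus every $u$–$t$ path costs at least 5.

Route 5 units over $(s,t)$ and 5 units over $(s,u)$ followed by $P$. Both routes cost 10 and no path is cheaper. This is an equilibrium, and its latency cost is 75 by (1). □

**Lemma 2** *If taxes $\tau$ have an equilibrium $f$ with $C(f)<79$, then every chain path of minimal tax is consistent.*

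*Proof.* Let $P$ be a chain path of minimal tax. If every used path through $u$ contained a side edge, then $\sigma\ge y$, and (1) would give
$$C(f)\ge 75+(y-5)^2+y=79.75+(y-4.5)^2>79.$$
So some used path consists of $(s,u)$ and a chain path. This chain path is a cheapest $u$–$t$ path, and therefore so is $P$.

By (1) we also have $y<7$. Hence $(s,t)$ is used, and so $10\le y+\tau(P)$. It follows that $\tau(P)>3$.

Suppose that $P$ contains both ends of a cross edge $(g,h)$. Consider the subpaths of $P$ from $u$ to $v$, from $g$ to $h$, and from $w$ to $t$. Each can be replaced by a side edge of cost 1, so each has tax at most 1. Together they cover $P$. Thus $\tau(P)\le3$, a contradiction. □

**Theorem 3** *Computing optimal taxes is NP-hard, even for acyclic networks with linear latency functions and one commodity, or any other fixed number of commodities. On the same instances it is NP-hard to distinguish $\mathrm{OPT}=75$ from $\mathrm{OPT}\ge79$, and to compute taxes with $C(\tau)<\frac{79}{75}\,\mathrm{OPT}$.*

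*Proof.* If $\varphi$ is satisfiable, then $\mathrm{OPT}=75$ by (1) and Lemma 1. Otherwise no chain path is consistent, and $\mathrm{OPT}\ge79$ by Lemma 2.

Now suppose we are given taxes with $C(\tau)<\frac{79}{75}\,\mathrm{OPT}$, for instance optimal ones. We find a chain path of minimal tax stage by stage and test whether it is consistent. If $\varphi$ is satisfiable, then $C(\tau)<79$ and the test succeeds by Lemma 2. If $\varphi$ is unsatisfiable, the test fails. So the taxes decide $\varphi$ in polynomial time.

For two or more commodities, give each additional commodity demand 1 and its own isolated edge of latency 0. This changes no latency cost. □

All demands and coefficients are integers between 0 and 10, so the hardness is strong. To normalize the demand to one, as is done in [8], give $(s,u)$ the latency $10x$. This divides all flows and latency costs by 10.

## 4 Parallel Links with Linear Latency Functions

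We turn to one commodity of demand 1 on parallel links $[n]=\{1,\dots,n\}$. We number all links, taxable or not, so that $b_1\le\dots\le b_n$. The marginal cost of link $i$ is $\ell_i^*(x)=(x\,\ell_i(x))'=2\ell_i(x)-b_i$.

### 4.1 Inducible Flows

A flow is *inducible* if it is an equilibrium for some taxes. Call $L$ a *level* of a flow if all used links have latency at most $L$ and all non-taxable links have latency at least $L$.

A flow is inducible if and only if it has a level (cf. [2]). Indeed, in an equilibrium no used link has a larger latency than a non-taxable link, so the largest latency of a used link is a level. Conversely, a flow $f$ with level $L$ is an equilibrium for
$$\tau_j=\max\{0,\,L-\ell_j(f_j)\},\qquad j\in T. \tag{2}$$

Equivalently, $f$ is inducible if and only if $f_j(\ell_j(f_j)-\ell_i(f_i))\le0$ for all $j\in[n]$ and $i\in N$. The inducible flows thus form a non-empty compact set. One of them has minimal latency cost, and any taxes that induce it are optimal.

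### 4.2 Candidate Taxes

For a non-empty set $W$ of non-constant links, let
$$\beta(W)=\frac{\sum_{i\in W}b_i/a_i}{\sum_{i\in W}1/a_i}.$$
The *candidates* are $b_1,\dots,b_n$ and those numbers $\beta\big([k]\setminus(T\cap[h])\big)$ with $0\le h,k\le n$ that are defined. There are $O(n^2)$ of them.

**Lemma 4** *For some candidate $\beta$, the taxes $\tau_j=\max\{0,(\beta-b_j)/2\}$, $j\in T$, are optimal.*

*Proof.* Let $f$ be an inducible flow of minimal latency cost, let $L$ be the largest latency of a used link, and let $\tau$ be the optimal taxes (2). Let $U$ be the set of links with latency $L$, and let $R\subseteq T$ be the set of links with smaller latency. All other links are unused, so $U\cup R=\{i: b_i\le L\}=[k]$ for some $k$. If $R$ is empty, then $\tau=0$ and we take $\beta=b_1$. Otherwise, let $j\in R$ be arbitrary.

We can change the total flow on a non-empty set $W\subseteq U$ while keeping its latencies equal, by splitting the change in proportion to $1/a_i$. If $W$ contains a constant link, we instead change only that link and define $\beta(W)=L$, which is the offset $b_i$ of that link. In both cases the latency cost changes at rate $2L-\beta(W)$.

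Let $\beta=\beta(U)$, and let $U'\neq\emptyset$ be the set of used links in $U$. We have $b_i\le L$ on $U$, with equality on $U\setminus U'$. Hence $\beta(U')\le\beta\le L$. We now make three small shifts of flow. Each leaves the flow inducible, so none can reduce the latency cost.

1. Shift flow from $U'$ to $j$. The new common latency of $U'$ is a level: the links in $R$ stay below it, and the non-taxable links outside $U'$ keep latency at least $L$. Therefore
$$\ell_j^*(f_j)\ge 2L-\beta(U')\ge 2L-\beta\ge L>\ell_j(f_j).$$
In particular, $f_j>0$.

2. Shift flow from $j$ to $U$. The new common latency of $U$ is a level: the links in $R$ stay below it, and the links outside $U\cup R$ stay unused and above it. Therefore $\ell_j^*(f_j)\le 2L-\beta$. Together with the first step,
$$2L-\beta=\ell_j^*(f_j)=2(L-\tau_j)-b_j,$$
so $(\beta-b_j)/2=\tau_j>0$.

3. Let $i\in T\setminus R$, so that $\tau_i=0$. If $i$ is unused, then $b_i\ge L\ge\beta$. If $i$ is used, then $i\in U$, and shifting flow from $i$ to $j$ keeps $L$ a level. Hence $2L-b_i\le\ell_j^*(f_j)=2L-\beta$, and again $b_i\ge\beta$.

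So $\tau$ has the stated form, and $R=\{j\in T:b_j<\beta\}=T\cap[h]$ for some $h$. Thus $U=[k]\setminus(T\cap[h])$, and $\beta$ is a candidate. □

### 4.3 The Algorithm

**Theorem 5** *For one commodity on parallel links with linear latency functions, optimal taxes can be computed in polynomial time.*

*Proof.* For each candidate, form the taxes $\tau$ of Lemma 4 and compute $C(\tau)$. Return the best taxes found.

It remains to compute $C(\tau)$. Let $c_i=b_i+\tau_i$. In an equilibrium whose used links cost $\Lambda$, each non-constant link carries $\max\{0,\Lambda-c_i\}/a_i$, and each constant link has $c_i\ge\Lambda$, with equality if it is used. So $\Lambda$ is the smaller of two numbers: the least $c_i$ of a constant link, and the solution of
$$\sum_{i:\,a_i>0}\max\{0,\Lambda-c_i\}/a_i=1.$$
A number that does not exist counts as $\infty$. The equation is piecewise linear and is solved by sorting the $c_i$. Finally, a cheapest equilibrium puts any remaining demand on a link of least $b_i$ among the constant links with $c_i=\Lambda$. □

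## References

[1] M. Beckmann, C. B. McGuire, C. B. Winsten. *Studies in the Economics of Transportation*. Yale University Press, 1956.

[2] V. Bonifaci, M. Salek, G. Schäfer. Efficiency of restricted tolls in non-atomic network routing games. In *Proc. 4th SAGT*, 302–313, 2011.

[3] P. Briest, S. Khanna. Improved hardness of approximation for Stackelberg shortest-path pricing. arXiv:0910.0110, 2009.

[4] R. Colini-Baldeschi, M. Klimm, M. Scarsini. Demand-independent optimal tolls. In *Proc. 45th ICALP*, 2018. arXiv:1708.02737.

[5] S. A. Cook. The complexity of theorem-proving procedures. In *Proc. 3rd STOC*, 151–158, 1971.

[6] T. Harks, I. Kleinert, M. Klimm, R. H. Möhring. Computing network tolls with support constraints. *Networks*, 65(3):262–285, 2015.

[7] T. Jelinek, M. Klaas, G. Schäfer. Computing optimal tolls with arc restrictions and heterogeneous players. In *Proc. 31st STACS*, 433–444, 2014.

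[8] M. Hoefer, L. Olbrich, A. Skopalik. Taxing subnetworks. In *Proc. 4th WINE*, LNCS 5385, 286–294, 2008.

[9] G. Joret. Stackelberg network pricing is hard to approximate. *Networks*, 57(2):117–120, 2011.

[10] J. G. Wardrop. Some theoretical aspects of road traffic research. In *Proc. of the Institution of Civil Engineers*, Pt. II, 1:325–378, 1952.

[11] A. C. Pigou. *The Economics of Welfare*. Macmillan, 1920.

[12] S. Roch, G. Savard, P. Marcotte. An approximation algorithm for Stackelberg network pricing. *Networks*, 46(1):57–67, 2005.

[13] T. Roughgarden, É. Tardos. How bad is selfish routing? *Journal of the ACM*, 49(2):236–259, 2002.

[14] E. Verhoef, P. Nijkamp, P. Rietveld. Second-best congestion pricing: the case of an untolled alternative. *Journal of Urban Economics*, 40(3):279–302, 1996.
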